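\documentclass[12pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Bx}{Box}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
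\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Limits of Zonotopic Approximation\\ after a Partial Loss of Control Authority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a linear system with box-constrained inputs loses authority over some actuators, the control it retains is a Minkowski difference $\cZ$ of two zonotopes. Bouvier and Ornik certify which states remain reachable by replacing $\cZ$ with an inscribed zonotope. We study how much this step must lose, even with the best zonotope and any number of generators. The loss is the factor by which the zonotope has to be dilated to cover $\cZ$. Its worst case depends on the number $n$ of states, the number $p$ of lost actuators, and the number $k$ of remaining actuators in excess of the rank of their input matrix. For $p=1$, its supremum over $n$ is exactly $k+1$, a factor that linear programming achieves. For $k=1$, it has order $\min\{\log n,p\}$. For every fixed $k\geq2$, it is $\min\{\sqrt n,2^{p/2}\}$ up to a factor polylogarithmic in this quantity. A second redundant actuator thus raises the worst-case loss from logarithmic to nearly that of an ellipsoid. The lower bounds also hold for the true set of states resiliently reachable from the origin, at every horizon when the drift matrix is $-I$, and in the short-horizon limit for every drift matrix.
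\end{abstract}

\section{Introduction}

Suppose that an elevon of an aircraft stops obeying the flight computer and keeps moving over its whole range. The other control surfaces can fight it, and the pilot needs to know which maneuvers are still guaranteed. Bouvier and Ornik \cite{BO} study this question for linear systems with bounded inputs. Following H\'ajek \cite{Hajek}, they form the set $\cZ$ of controls that stay available whatever the faulty actuators do. They then inscribe a zonotope in $\cZ$ and propagate it through the dynamics as in \cite{Girard}. Refining the time step removes the error of the propagation, but leaves the error made in replacing $\cZ$. Our objective is to find how small this second error can be made.

Set $\cZ$ is a Minkowski difference of zonotopes. Althoff \cite{Althoff} showed that such a difference need not be a zonotope in dimension three, and approximated it by contracting generators. Linear programs for inner approximations were developed in \cite{RK,YO}. For constrained zonotopes, \cite{YZJO} gives conditions under which a similar program is exact, and shows that exact differences cannot be computed in polynomial time unless $\mathrm{P}=\mathrm{NP}$. To our knowledge, these works do not quantify the loss of the best possible zonotope.

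In convex geometry, John's theorem \cite{John} places every symmetric convex body of $\R^n$ within a factor $\sqrt n$ of a limit of zonotopes, and the cross-polytope shows that this order is optimal \cite{Schneider01}. This general bound ignores the fact that control systems usually have few spare actuators and lose few of them. The two examples of \cite{BO} lose one actuator and keep a redundancy of at most three, once parallel actuators are merged.

We therefore bound the loss in terms of the dimension $n$, the redundancy $k$, and the number $p$ of lost actuators. We make four contributions. First, for one lost actuator we prove that the optimal dimension-free factor is exactly $k+1$. Contracting the generators already achieves it, so no other choice of zonotope improves this guarantee. Second, for one redundant actuator we prove that the worst-case factor has order $\min\{\ln(2n),p\}$, by relating $\cZ$ to the earthmover distance. Third, for every fixed $k\geq2$ we prove that it is $\Phi:=\min\{\sqrt n,2^{p/2}\}$ up to a factor $O(\ln^{3/2}(2\Phi))$. The lower bound encodes a fast Hadamard transform in the vertices of the set of undesirable inputs. Fourth, we transfer the upper bounds to H\'ajek's reachable set for every drift. We transfer the lower bounds to the true resiliently reachable set, for drift $-I$ and, with any drift, for horizons tending to zero.

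Section~\ref{sec:problem} defines the loss and Section~\ref{sec:background} states the published results that we use. Sections~\ref{sec:p1}, \ref{sec:k1} and \ref{sec:k2} treat the cases $p=1$, $k=1$ and $k\geq 2$. Section~\ref{sec:reach} passes to reachable sets, and Section~\ref{sec:examples} revisits the examples of \cite{BO}.

\medskip
\textit{Notation:} Absolute values, minima and inequalities of vectors are taken entrywise. The standard basis vectors are $e_i$, the all-ones vector is $\one$, and $\Bx(s):=\{v:|v|\leq s\}$. Minkowski sums are written $\oplus$. A set $\cK$ is symmetric when $\cK=-\cK$, and its support function is $h_\cK(y):=\sup_{x\in\cK}\langle y,x\rangle$. A zonotope with generators $g_1,\dots,g_J$ is the set $\cS=\{\sum_l\alpha_lg_l:|\alpha_l|\leq1\}$, so that $h_\cS(y)=\sum_l|\langle y,g_l\rangle|$. Zonotopes and ellipsoids are centered at the origin unless stated otherwise. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

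\section{Problem Statement}\label{sec:problem}

After the loss of $p\geq1$ actuators, the system of \cite{BO} reads
\begin{equation}\label{eq:system}
\dot x=Ax+Bu+Cw,\qquad u(t)\in\cU:=[-1,1]^m,\qquad w(t)\in\cW:=[-1,1]^p,
\end{equation}
with $x(t)\in\R^n$. The controller chooses $u(t)$ knowing the undesirable input $w$ on $[0,t]$. We take $x(0)=0$. The control that remains after canceling any value of $w$ is
\begin{equation}\label{eq:Z}
\cZ:=\bigcap_{w\in\cW}(B\cU+Cw)=\bigcap_{w\in\{\pm1\}^p}(B\cU+Cw),
\end{equation}
where the second equality follows from the convexity of $B\cU$. Set $\cZ$ is a symmetric polytope, possibly empty.

\begin{defn}
A target is \emph{resiliently reachable by time} $T$ if the controller can, for every $w$, bring the state to it at some time $t\leq T$. We write $X(T)$ for the set of these targets, and $X(\infty)$ when there is no deadline.
\end{defn}

Let $R(T)$ be the set of states reached at time $T$ by $\dot x=Ax+z$ with $x(0)=0$ and $z(t)\in\cZ$. Choosing the least-norm $u(t)\in\cU$ with $Bu(t)=z(t)-Cw(t)$ shows that $R(T)\subseteq X(T)$. This is the only part of H\'ajek's duality that we need.

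The method of \cite[Section~5]{BO} picks a zonotope $\cS\subseteq\cZ$ and an integer $N$. It computes the zonotope $\tilde\Omega_N\subseteq R(T)$ of states reached with inputs $z(t)\in\cS$ that are constant on each of $N$ equal subintervals of $[0,T]$. We measure the best accuracy available to any such method as follows.

\begin{defn}
The \emph{zonotopic gap} of a set $\cK$ is
\[
\zeta(\cK):=\inf\{\gamma\geq1:\ \cS\subseteq\cK\subseteq\gamma\cS\ \text{for some zonotope }\cS\}.
\]
\end{defn}

The number and directions of the generators are unrestricted. Moving the center does not help when $\cK$ is convex and symmetric, since averaging $a+\cS\subseteq\cK\subseteq b+\gamma\cS$ with its reflection gives $\cS\subseteq\cK\subseteq\gamma\cS$.

\begin{defn}
The \emph{redundancy} of system \eqref{eq:system} is $k:=m-\rank(B)$. The \emph{worst-case gap} $\zeta^*(n,k,p)$ is the supremum of $\zeta(\cZ)$ over the systems with $\interior(\cZ)\neq\emptyset$ that have at most $n$ states, redundancy at most $k$, and at most $p$ lost actuators.
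\end{defn}

We require $\interior(\cZ)\neq\emptyset$ so that our examples satisfy the strongest assumption on $\cZ$ made in \cite{BO}. Our upper bounds on $\zeta(\cZ)$ only need $\cZ\neq\emptyset$.

\begin{prob}\label{prob:gap}
Find how $\zeta^*(n,k,p)$ grows with its arguments.
\end{prob}

A large gap matters only if it survives in the set of reachable states.

\begin{prob}\label{prob:reach}
Relate the gaps of $R(T)$ and $X(T)$ to that of $\cZ$.
\end{prob}

\section{Background Results}\label{sec:background}

We begin with two classical facts.

\begin{thm}[Centroids \cite{Schneider14} and contact points \cite{John}]\label{thm:classical}
Let $\cK$ be a compact convex set of dimension $d\geq1$.
\begin{enumerate}[label=(\alph*)]
\item The centroid $x^\circ$ of $\cK$ satisfies $-(\cK-x^\circ)\subseteq d(\cK-x^\circ)$.
\item If $\cK$ is symmetric, there are finitely many $x_j\in\cK$ and weights $\lambda_j>0$ of sum $1$ such that every $x\in\cK$ can be written $x=\sum_j\lambda_jt_jx_j$ with $\sum_j\lambda_jt_j^2\leq d$.
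\end{enumerate}
\end{thm}

To obtain (b) from the usual form of John's theorem, make the minimal ellipsoid containing $\cK$ the unit ball of $\Span(\cK)$. Its contact points satisfy $d\sum_j\lambda_jx_jx_j^\top=I$, and one takes $t_j=d\langle x,x_j\rangle$.

The case $k=1$ uses two results on metric embeddings.

\begin{thm}[Tree embeddings \cite{FRT}]\label{thm:FRT}
For every finite metric space $(V,d)$ there is a finitely supported distribution on edge-weighted trees $\mathsf T$ whose vertex sets contain $V$, such that the path metrics satisfy $d\leq d_{\mathsf T}$ and $\E\,d_{\mathsf T}\leq c_0\ln(2|V|)\,d$ on $V$.
\end{thm}

The \emph{earthmover distance} between probability measures $\mu,\nu$ on a finite metric space is the maximum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f$.

\begin{thm}[Earthmover distance on the hypercube \cite{KN}]\label{thm:KN}
Equip $\{\pm1\}^q$ with the Hamming metric, and its probability measures with the earthmover distance. Every embedding of this space of measures into $\ell_1$ has distortion at least $c_1q$.
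\end{thm}

The case $k\geq2$ uses two results on subspaces of $\R^N$.

\begin{thm}[Bounded orthonormal systems \cite{GMPT}]\label{thm:GMPT}
Let $N$ be a sufficiently large even integer. Every orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$ has a set of at least $N/3$ columns on whose span $\|x\|_2\leq N^{-1/2}\ln(N)\,\|x\|_1$.
\end{thm}

This is a weakening of \cite[Theorem~3]{GMPT}, which gives $N/2-O(\sqrt N)$ columns and replaces $\ln N$ by $O\big(\sqrt{\ln N}\,(\ln\ln N)^{5/2}\big)$.

\begin{thm}[Sections of the cube \cite{Vaaler}]\label{thm:Vaaler}
Every $d$-dimensional subspace $F$ of $\R^N$ satisfies $\vol_d\big(F\cap[-1,1]^N\big)\geq2^d$.
\end{thm}

\section{One Lost Actuator}\label{sec:p1}

We first describe $\cZ$ in the space of actuator commands, for arbitrary $p$. Let $\Sigma:=\{\sigma\in\{\pm1\}^p:\sigma_p=1\}$, which contains one vertex from each opposite pair. For $\sigma\in\Sigma$ define
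\[
\cP_\sigma:=\{u\in\cU:Bu=-C\sigma\},\qquad
\cV_\sigma:=\{v\in\R^m:|v|\leq\one-|u|\ \text{for some }u\in\cP_\sigma\}.
\]
The commands in $\cP_\sigma$ cancel the undesirable input $\sigma$, and $\cV_\sigma$ collects the range that they leave unused. Since $|v|\leq\one-|u|$ is equivalent to $u\pm v\in\cU$, set $\cV_\sigma$ is a symmetric polytope. It contains $\Bx(|v|)$ whenever it contains $v$.

\begin{lem}\label{lem:lift}
If $\cZ\neq\emptyset$, then $\cZ=\bigcap_{\sigma\in\Sigma}B\cV_\sigma$ and
\begin{equation}\label{eq:boxes}
\Bx(s^\sigma)\subseteq\cV_\sigma\subseteq(k+1)\Bx(s^\sigma),
\end{equation}
where $s^\sigma:=\one-|u^\sigma|$ and $u^\sigma$ is the centroid of $\cP_\sigma$.
\end{lem}

\begin{proof}
By \eqref{eq:Z} and the symmetry of $B\cU$, we have $z\in\cZ$ if and only if for every $\sigma\in\Sigma$ there are $u^\pm\in\cU$ with $Bu^\pm=\pm z-C\sigma$. Writing $u^\pm=u\pm v$ turns this condition into $z\in B\cV_\sigma$. In particular, each $\cP_\sigma$ is nonempty.

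The first inclusion in \eqref{eq:boxes} holds by definition. For the second, let $u\in\cP_\sigma$. Since $\dim\cP_\sigma\leq k$, Theorem~\ref{thm:classical}(a) gives $u'\in\cP_\sigma$ with $(k+1)u^\sigma=u+ku'$. This is also true when $\cP_\sigma$ is a point. Hence
\[
(k+1)s^\sigma\geq(\one-|u|)+k(\one-|u'|)\geq\one-|u|.\qedhere
\]
\end{proof}

When $k=0$, matrix $B$ is injective and Lemma~\ref{lem:lift} gives $\cZ=B\Bx(\min_\sigma s^\sigma)$. Thus $\zeta^*(n,0,p)=1$.

Inner approximations of the form $B\Bx(\one-|u|)$ appear in \cite{YO,YZJO}. A suitable choice of $u$ gives them a guarantee.

\begin{prop}\label{prop:p1upper}
If $p=1$ and $\cZ\neq\emptyset$, then $m+1$ linear programs produce $u\in\cU$ such that $\cS:=B\Bx(\one-|u|)$ satisfies $\cS\subseteq\cZ\subseteq(k+1)\cS$.
\end{prop}

\begin{proof}
Here $\Sigma=\{1\}$. Compute $\mu_i:=\max\{1-|u_i|:u\in\cP_1\}$ for each $i$. Then find $u\in\cP_1$ with $(k+1)(\one-|u|)\geq\mu$. This last program is feasible, since the centroid solves it by Lemma~\ref{lem:lift}. Now apply $B$ to the inclusions $\Bx(\one-|u|)\subseteq\cV_1\subseteq\Bx(\mu)$.
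\end{proof}

One could hope to do better with new generator directions. The next example rules this out. It has $k+1$ groups of actuators which share a single unit of spare range.

\begin{prop}\label{prop:p1lower}
For all $k\geq1$ and $N\geq2$ there is a system with $p=1$, redundancy $k$, $n=2N(k+1)-k$ and $\interior(\cZ)\neq\emptyset$, such that $\zeta(\cZ)\geq(k+1)(1-1/N)^k$.
\end{prop}

\begin{proof}
Let $r:=k+1$ and split $m:=2Nr$ actuators into $r$ groups of size $2N$. Consider the vectors of $\R^m$ that are constant on each group and whose $r$ values sum to zero. They form a subspace of dimension $k$. Let $B\in\R^{(m-k)\times m}$ have this subspace as its kernel, and let $C:=-\frac krB\one$.

Then $u\in\cP_1$ if and only if $u$ equals $1-\beta_j$ on group $j$, with $\beta_j\geq0$ and $\sum_j\beta_j=1$. Therefore $\cV_1=\{v:\sum_j\max_i|v_{ji}|\leq1\}$, where $v_{ji}$ is entry $i$ of group $j$. Since $B$ is onto, $\cZ=B\cV_1$ has nonempty interior.

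The map $v\mapsto\big(\frac12(v_{ji}-v_{j,N+i})\big)_{j\leq r,\,i\leq N}$ vanishes on $\ker B$, so it factors through $B$. It follows that
\[
\cK:=\Big\{x\in\R^{r\times N}:\sum_j\|x_j\|_\infty\leq1\Big\}
\]
is a linear image of $\cZ$, where $x_j$ denotes row $j$. By Lemma~\ref{lem:gap}(a) of Appendix~\ref{apx}, $\zeta(\cZ)\geq\zeta(\cK)$. Note that $h_\cK(y)=\max_j\|y_j\|_1$.

Let $\cS\subseteq\cK\subseteq\gamma\cS$, where $\cS$ has generators $g^l$, and put $\theta:=(1-1/N)^k$. The random matrix $a$ of Lemma~\ref{lem:ineq} has one entry $\pm1$ in each row and zeros elsewhere, so $h_\cK(a)=1$. That lemma yields
\[
1\geq\E\,h_\cS(a)=\sum_l\E|\langle a,g^l\rangle|\geq\frac\theta N\sum_{j=1}^r\sum_l\|g^l_j\|_2.
\]
Hence $\sum_l\|g_j^l\|_2\leq N/(\theta r)$ for some $j$. Let $y$ have independent uniform signs in row $j$ and zeros elsewhere. Then
\[
N=\E\,h_\cK(y)\leq\gamma\sum_l\E|\langle y,g^l\rangle|\leq\gamma\sum_l\|g^l_j\|_2\leq\frac{\gamma N}{\theta r},
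\]
so $\gamma\geq\theta r$.
\end{proof}

\begin{thm}[One lost actuator]\label{thm:p1}
For all $n,k\geq1$,
\[
\tfrac16\min\{\sqrt n,k+1\}\leq\zeta^*(n,k,1)\leq\min\{\sqrt n,k+1\},
\qquad\text{and}\qquad
\lim_{n\to\infty}\zeta^*(n,k,1)=k+1.
\]
\end{thm}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:p1upper} and Lemma~\ref{lem:gap}(c). The limit follows by letting $N\to\infty$ in Proposition~\ref{prop:p1lower}.

The lower bound is trivial for $n<8$. Otherwise let $r:=\min\{k+1,\lfloor\sqrt{n/2}\rfloor\}\geq2$, and use Proposition~\ref{prop:p1lower} with redundancy $r-1$ and $N=r$. The system has at most $2r^2\leq n$ states and gap at least $r/e$. Finally, $r\geq\frac{\sqrt2}3\min\{\sqrt n,k+1\}$ and $3e/\sqrt2<6$.
\end{proof}

Large gaps require a severe malfunction. If $C\cW\subseteq(1-\varepsilon)B\cU$ with $0<\varepsilon\leq1$, then $\varepsilon B\cU\subseteq\cZ\subseteq B\cU$, so $\zeta(\cZ)\leq1/\varepsilon$. The systems of Proposition~\ref{prop:p1lower} have $\varepsilon=1/(k+1)$, so this simple bound is also sharp at these margins.

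\section{One Redundant Actuator}\label{sec:k1}

We now allow any number of lost actuators and take $k=1$. For a finite set $V$ with a base point $\sigma_0$ and a symmetric function $d:V\times V\to[0,\infty)$, define the \emph{Lipschitz ball}
\[
\Lip(V,d):=\{f\in\R^V:f_{\sigma_0}=0,\ |f_\sigma-f_\tau|\leq d(\sigma,\tau)\ \text{for all }\sigma\neq\tau\}.
\]
Its gap is $O(\ln(2|V|))$ by Lemma~\ref{lem:lip}. We reduce $\cZ$ to such a ball in two ways, first over the actuators and then over the vertices of $\cW$.

\begin{prop}\label{prop:k1upper}
If $k=1$ and $\cZ\neq\emptyset$, then $\zeta(\cZ)\leq c_2\min\{\ln(2n),p\}$.
\end{prop}

\begin{proof}
Let $\cZ':=\bigcap_\sigma B\Bx(s^\sigma)$. Lemma~\ref{lem:lift} gives $\cZ'\subseteq\cZ\subseteq2\cZ'$, so $\zeta(\cZ)\leq2\zeta(\cZ')$ by Lemma~\ref{lem:gap}(b). Let $g$ span $\ker B$. Then $\cZ'$ consists of the vectors $Bv$ for which some $\kappa\in\R^\Sigma$ satisfies
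\begin{equation}\label{eq:bipartite}
|v_i+\kappa_\sigma g_i|\leq s_i^\sigma\qquad\text{for all }i\text{ and }\sigma.
\end{equation}
Replacing $(v,\kappa)$ by $(v+tg,\kappa-t\one)$ changes neither $Bv$ nor \eqref{eq:bipartite}. We eliminate either variable, using the fact that pairwise intersecting compact intervals have a common point.

\emph{Eliminating $\kappa$.} Let $I:=\{i:g_i\neq0\}$. A suitable $\kappa$ exists if and only if $|v_i|\leq\min_\sigma s_i^\sigma$ for $i\notin I$, and
\[
\Big|\frac{v_i}{g_i}-\frac{v_j}{g_j}\Big|\leq\min_\sigma\Big(\frac{s_i^\sigma}{|g_i|}+\frac{s_j^\sigma}{|g_j|}\Big)\qquad\text{for }i,j\in I.
\]
We may normalize $v_{i_0}=0$ for a fixed $i_0\in I$. Thus $\cZ'$ is the sum of a zonotope and a linear image of a Lipschitz ball on $|I|\leq n+1$ points. Lemmas~\ref{lem:gap} and \ref{lem:lip} give $\zeta(\cZ')=O(\ln(2n))$.

\emph{Eliminating $v$.} Normalize instead $\kappa_{\sigma_0}=0$ for a fixed $\sigma_0\in\Sigma$. A suitable $v$ exists if and only if $\kappa\in\cL:=\Lip(\Sigma,d)$, where $d(\sigma,\tau):=\min_{i\in I}(s_i^\sigma+s_i^\tau)/|g_i|$.

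For each $i$ let $\sigma(i)$ minimize $s_i^\sigma$. Define the linear map $L\kappa:=-B(\kappa_{\sigma(i)}g_i)_{i\leq m}$ and the zonotope $\cS_0:=B\Bx(\min_\sigma s^\sigma)\subseteq\cZ'$. Every solution of \eqref{eq:bipartite} satisfies $Bv-L\kappa\in\cS_0$. Hence
\[
\cZ'\subseteq L\cL\oplus\cS_0\qquad\text{and}\qquad L\cL\subseteq\cZ'\oplus\cS_0\subseteq2\cZ'.
\]
Lemma~\ref{lem:gap}(d), applied to $\frac12L\cL$ and $\cS_0$, gives $\zeta(\cZ')\leq2\zeta(\cL)+1$. This is $O(p)$ because $|\Sigma|=2^{p-1}$.
\end{proof}

In this proof, each vertex $\sigma$ chooses its own element $\kappa_\sigma g$ of $\ker B$. Our remaining lower bounds exploit this freedom. We design the actuators so that they impose prescribed constraints between the choices made at neighboring vertices.

\begin{defn}
A \emph{network of width} $k$ consists of a set $V\subseteq\{\pm1\}^q$, a base point $\sigma_0\in V$, and finitely many \emph{links} $(\sigma,\tau,g,\delta)$. In each link, $\sigma,\tau\in V$ differ in exactly one coordinate, $g\in\R^k$, and $\delta\geq0$. The \emph{feasible set} of the network is
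\[
\cD:=\big\{\kappa\in(\R^k)^V:\kappa_{\sigma_0}=0,\ |\langle g,\kappa_\sigma-\kappa_\tau\rangle|\leq\delta\ \text{for every link}\big\}.
\]
\end{defn}

\begin{prop}\label{prop:network}
Consider a network of width $k\geq1$ on $V\subseteq\{\pm1\}^q$, with $M$ links and a bounded feasible set $\cD$. There is a system with redundancy $k$, $p=q+1$, $n=(k+1)|V|+M-k$ and $\interior(\cZ)\neq\emptyset$, and a linear map $L$, such that $\cD\subseteq L\cZ\subseteq2\cD$. In particular, $\zeta(\cZ)\geq\zeta(\cD)/2$.
\end{prop}

\begin{proof}
\emph{Construction.} We use $m:=(k+1)|V|+M$ controlled actuators. Actuator $i$ receives a set $F_i\subseteq V$, a vector $g_i\in\R^k$ and a number $\delta_i\geq0$.
\begin{itemize}
\item Each link $(\sigma,\tau,g,\delta)$ gives one actuator, with $F_i=\{\sigma,\tau\}$, $g_i=g$ and $\delta_i=\delta$.
\item Each $\sigma\in V$ gives $k+1$ actuators, called its \emph{pins}. They have $F_i=\{\sigma\}$ and $\delta_i=0$, and their vectors $g_i$ are $e_1,\dots,e_k,-\one$.
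\end{itemize}
Let $y_i\in\{-1,0,1\}^p$ be the barycenter of $F_i$ with a last coordinate $1$ appended. Let $G$ and $Y$ be the matrices with rows $g_i$ and $y_i$. The pins ensure that $\rank(G)=k$. Choose $\Pi\in\R^{(m-k)\times m}$ whose kernel is the range of $G$. For $\rho>0$ and $\eta\geq0$ set
\[
a_i:=\rho\|y_i\|_1+\tfrac12\delta_i+\eta,\qquad B:=\Pi\diag(a),\qquad C:=-\rho\,\Pi Y.
\]
This system has the announced dimensions and redundancy. Denote its set \eqref{eq:Z} by $\cZ_\eta$.

We have $\Pi v\in\cZ_\eta$ if and only if for every $w\in\{\pm1\}^p$ there is $\kappa^w\in\R^k$ with $|v+\rho Yw-G\kappa^w|\leq a$. Written entrywise, this is
\begin{equation}\label{eq:network}
-\tfrac12\delta_i-\eta-\rho\big(\|y_i\|_1+\langle y_i,w\rangle\big)
\leq v_i-\langle g_i,\kappa^w\rangle
\leq\tfrac12\delta_i+\eta+\rho\big(\|y_i\|_1-\langle y_i,w\rangle\big).
\end{equation}
The bracket on the right vanishes exactly when $w=(\sigma,1)$ with $\sigma\in F_i$. The bracket on the left vanishes exactly when $w=-(\sigma,1)$ with $\sigma\in F_i$. All other brackets are at least $2$.

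\emph{The case $\eta=0$.} The inequalities with a vanishing bracket are
\[
\langle g_i,\kappa^{-(\sigma,1)}\rangle-\tfrac12\delta_i\leq v_i\leq\langle g_i,\kappa^{(\sigma,1)}\rangle+\tfrac12\delta_i\qquad(\sigma\in F_i).
\]
For the pins of $\sigma$, they imply that $\kappa^{(\sigma,1)}-\kappa^{-(\sigma,1)}$ has nonnegative entries with a nonpositive sum. These two vectors therefore have a common value $\kappa_\sigma$, and
\begin{equation}\label{eq:tight}
|v_i-\langle g_i,\kappa_\sigma\rangle|\leq\tfrac12\delta_i\qquad\text{for all }i\text{ and all }\sigma\in F_i.
\end{equation}
Subtracting $G\kappa_{\sigma_0}$ from $v$ does not change $\Pi v$, so we may assume $\kappa_{\sigma_0}=0$. With this normalization, \eqref{eq:tight} has a solution $v$ if and only if $\kappa\in\cD$, and its solutions $(v,\kappa)$ form a bounded set.

Conversely, take such a solution. Put $\kappa^{\pm(\sigma,1)}:=\kappa_\sigma$ for $\sigma\in V$, and $\kappa^w:=0$ for all other $w$. The middle terms of \eqref{eq:network} are then bounded independently of $\rho$ and of the solution. We fix $\rho$ larger than this bound, so that all of \eqref{eq:network} holds. Thus $\cZ_0$ is exactly the set of $\Pi v$ with $(v,\kappa)$ solving \eqref{eq:tight}.

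Let $v_{[\sigma]}\in\R^k$ list the entries of $v$ on the first $k$ pins of $\sigma$. The map $v\mapsto(v_{[\sigma]}-v_{[\sigma_0]})_{\sigma\in V}$ vanishes on the range of $G$, so it equals $L_0\Pi$ for a linear map $L_0$. Since \eqref{eq:tight} forces $v_{[\sigma]}=\kappa_\sigma$, we obtain $L_0\cZ_0=\cD$.

\emph{Adding an interior.} For $\eta>0$, set $\cZ_\eta$ contains $\cZ_0\oplus\eta\Pi\cU$, so its interior is nonempty. As $\eta\downarrow0$, the compact sets $\cZ_\eta$ decrease to $\cZ_0$, and hence converge to it in Hausdorff distance. Let $L$ be $L_0$ followed by the orthogonal projection onto $\Span(\cD)$. The set $2\cD$ is a neighborhood of $\cD$ in this span, so $\cD\subseteq L\cZ_\eta\subseteq2\cD$ for small $\eta$. Lemma~\ref{lem:gap}(a) and (b) give the bound on the gap.
\end{proof}

\begin{thm}[One redundant actuator]\label{thm:k1}
For all $n,p\geq1$,
\[
c_3\min\{\ln(2n),p\}\leq\zeta^*(n,1,p)\leq c_2\min\{\ln(2n),p\}.
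\]
\end{thm}

\begin{proof}
The upper bound is Proposition~\ref{prop:k1upper}, together with $\zeta^*(n,0,p)=1$. For the lower bound, let $q:=\min\{p-1,\lfloor\log_4n\rfloor\}$, so that $\min\{\ln(2n),p\}\leq3(q+1)$. Gaps are at least $1$, so we may assume $q\geq1$.

Take the network of width $1$ on all of $\{\pm1\}^q$, with a link $(\sigma,\tau,1,1)$ on each edge. Its feasible set $\cD$ is the Lipschitz ball of the Hamming metric, so $h_\cD(\mu-\nu)$ is the earthmover distance between $\mu$ and $\nu$. If $\cS\subseteq\cD\subseteq\gamma\cS$ and $\cS$ has generators $f_l$, then $\mu\mapsto(\int f_l\,d\mu)_l$ is an embedding into $\ell_1$ of distortion at most $\gamma$. Theorem~\ref{thm:KN} gives $\zeta(\cD)\geq c_1q$.

Proposition~\ref{prop:network} now yields a system with gap at least $c_1q/2$. It has $q+1\leq p$ lost actuators and $2^{q+1}+q2^{q-1}-1\leq4^q\leq n$ states.
\end{proof}

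\section{Two or More Redundant Actuators}\label{sec:k2}

For any redundancy, the gap admits a bound that does not depend on the dimension. The proof lifts John's contact points, as in classical estimates of projection constants \cite{GG}, and uses Lemma~\ref{lem:lift} to fit the remainder in a box.

\begin{prop}\label{prop:upper}
If $\cZ\neq\emptyset$ and $d:=k(2^{p-1}-1)$, then
\[
\zeta(\cZ)\leq k+1+\sqrt{d(k+1)}+\sqrt d\leq(k+1)\,2^{(p+1)/2}.
\]
\end{prop}

\begin{proof}
Let $\cV$ be the symmetric polytope of tuples $\bv=(v^\sigma)_{\sigma\in\Sigma}$ such that $v^\sigma\in\cV_\sigma$ and all $Bv^\sigma$ have a common value $z(\bv)$. By Lemma~\ref{lem:lift}, $z(\cV)=\cZ$. Fix $\sigma_0\in\Sigma$ and set $\Delta\bv:=(v^\sigma-v^{\sigma_0})_{\sigma\neq\sigma_0}$. These differences lie in $\ker B$, so $\dim(\Delta\cV)\leq d$.

Theorem~\ref{thm:classical}(b) gives tuples $\bv_j\in\cV$ and weights $\lambda_j$ of sum $1$ with the following property. For each $\bv\in\cV$ there are numbers $t_j$ with
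\[
\Delta\bv=\sum_j\lambda_jt_j\Delta\bv_j,\qquad\sum_j\lambda_jt_j^2\leq d.
\]
If $\Delta\cV=\{0\}$, the single tuple $\bv_1=0$ has this property. The remainder $r:=v^\sigma-\sum_j\lambda_jt_jv_j^\sigma$ is then independent of $\sigma$, and
\begin{equation}\label{eq:split}
z(\bv)=\sum_j\lambda_jt_jz(\bv_j)+Br.
\end{equation}

The first term of \eqref{eq:split} lies in $\sqrt d\,\cE$, where $\cE:=\{\sum_j\lambda_j\alpha_jz(\bv_j):\sum_j\lambda_j\alpha_j^2\leq1\}$. This ellipsoid is contained in $\cZ$, since $\sum_j\lambda_j|\alpha_j|\leq1$.

For the second term, let $\bar s^\sigma:=\sum_j\lambda_j|v_j^\sigma|$, which belongs to $\cV_\sigma$. The Cauchy--Schwarz inequality and \eqref{eq:boxes} give, for each entry $i$,
\[
\Big|\sum_j\lambda_jt_jv_{j,i}^\sigma\Big|^2\leq d\sum_j\lambda_j|v_{j,i}^\sigma|^2\leq d(k+1)\,s_i^\sigma\bar s_i^\sigma.
\]
Put $\mu:=\sqrt{d(k+1)}$. Bounding the geometric mean by the arithmetic mean, we get for every $\sigma$
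\[
|r|\leq(k+1)s^\sigma+\tfrac\mu2(s^\sigma+\bar s^\sigma)=:(k+1+\mu)\,b^\sigma.
\]
Vector $b^\sigma$ does not depend on $\bv$. It is a convex combination of $s^\sigma$ and $\bar s^\sigma$, so it lies in $\cV_\sigma$. Hence the zonotope $\cS_0:=B\Bx(\min_\sigma b^\sigma)$ is contained in $\cZ$, and
\[
\cZ\subseteq\sqrt d\,\cE\oplus(k+1+\mu)\cS_0.
\]
Lemma~\ref{lem:gap}(c) and (d) give the first inequality. Since $\sqrt k\leq(k+1)/2$, this bound is at most $(k+1)\big(1+\frac32\sqrt{2^{p-1}-1}\big)$. By Cauchy--Schwarz, the last bracket is at most $2\sqrt{2^{p-1}}$.
\end{proof}

For $k=1$, Theorem~\ref{thm:k1} replaces the exponential in this bound by $p$. We now show that the exponential is needed as soon as $k=2$. A vertex holding a vector of $\R^2$ can receive two numbers in one orthonormal basis and send them on in another. A network of width $2$ can therefore compute a fast Hadamard transform. We lay out this computation in the hypercube with a Gray code, as is standard for butterfly graphs \cite{GHR}. The feasible set will be a section of a cube, of the kind studied by Figiel and Johnson \cite{FJ}.

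\begin{prop}\label{prop:butterfly}
Let $\ell$ be a sufficiently large integer, $N:=2^\ell$ and $\omega:=\sqrt N/(9\ln N)$. There is a system with $k=2$, $\interior(\cZ)\neq\emptyset$ and $\max\{n,2^p\}\leq11(\ell+1)N$, such that $\zeta(\cZ)\geq\omega/2$.

Moreover, if zonotopes with arbitrary centers are contained in $\cZ$ and together cover $(4/\omega)\cZ$, then there are at least $2^{N/3}$ of them.
\end{prop}

\begin{proof}
\emph{The transform.} For $0\leq t\leq\ell$, let $(f_t^+,f_t^-)$ be the standard basis of $\R^2$ rotated by $t\pi/4$. For $a\in\{\pm1\}^\ell$, let $f_{t,a}$ be $f_t^+$ or $f_t^-$ according to the sign of $\prod_ja_j$. For $t\geq1$, let $a^t$ be $a$ with coordinate $t$ flipped. Starting from a vector $x_0\in\R^N$ indexed by $a$, define
\begin{equation}\label{eq:transform}
\xi_{0,a}:=x_0(a)f_{0,a},\qquad
\xi_{t,a}:=x_{t-1}(a)f_{t-1,a}+x_{t-1}(a^t)f_{t-1,a^t},\qquad
x_t(a):=\langle f_{t,a},\xi_{t,a}\rangle.
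\end{equation}
The indices $a$ and $a^t$ have opposite signs, and $\xi_{t,a}=\xi_{t,a^t}$. Step $t$ therefore acts on each pair $\{a,a^t\}$ by an orthogonal matrix with entries $\pm1/\sqrt2$. Thus $x_\ell=Hx_0$ for an orthogonal matrix $H$. Step $t$ can change only coordinate $t$ of the index, so exactly one path joins each input to each output. All entries of $H$ are therefore $\pm N^{-1/2}$.

Let $I$ index the columns of $H$ given by Theorem~\ref{thm:GMPT}. Let $F$ be their span, $d:=|I|\geq N/3$, and $\cC:=F\cap[-1,1]^N$.

\emph{The network.} Let $b:=\lceil\log_2(\ell+1)\rceil$ and $q:=\ell+b+1$. A Gray code provides distinct points $\pi_0,\dots,\pi_\ell\in\{\pm1\}^b$ such that consecutive ones differ in one coordinate. The network has \emph{working} vertices $[t,a]:=(1,\pi_t,a)$ and \emph{ground} vertices $(-1,\pi_t,a)$, and its base point is a ground vertex. Each working vertex has one ground neighbor. There are five kinds of links, and the first four have $\delta=0$.
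\begin{enumerate}
\item On each edge of a spanning tree of the ground vertices, put links with $g=e_1$ and $g=e_2$. They force $\kappa=0$ on all ground vertices.
\item Between $[0,a]$ and its ground neighbor, put a link with $g$ a unit vector orthogonal to $f_{0,a}$. If $a\notin I$, add a link with $g=f_{0,a}$.
\item For $t\geq1$, put a link with $g=f_{t-1,a}$ between $[t-1,a]$ and $[t,a]$.
\item For $t\geq1$ and each pair $\{a,a^t\}$, put links with $g=e_1$ and $g=e_2$ between $[t,a]$ and $[t,a^t]$.
\item Between $[\ell,a]$ and its ground neighbor, put a link with $g=f_{\ell,a}$ and $\delta=1$.
\end{enumerate}
The second kind forces $\kappa_{[0,a]}=x_0(a)f_{0,a}$ for some $x_0$ supported on $I$. By induction on $t$, the third and fourth kinds then hold if and only if $\kappa_{[t,a]}=\xi_{t,a}$ for all $t$ and $a$, with $\xi$ given by \eqref{eq:transform}. The fifth kind says that $\|Hx_0\|_\infty\leq1$. Hence $\kappa\mapsto x_\ell$ is a linear isomorphism from the feasible set $\cD$ onto $\cC$, and $\cD$ is bounded.

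The network has $2(\ell+1)N$ vertices and at most $(4\ell+5)N$ links. Proposition~\ref{prop:network} gives a system with $n\leq11(\ell+1)N$ and $2^p=2^{\ell+b+2}\leq8(\ell+1)N$. It also gives a linear map $L$ with $\cC\subseteq L\cZ\subseteq2\cC$.

\emph{The volume estimate.} Let $\cS\subseteq\cC$ be a zonotope with generators $g_l\in F$. Each coordinate satisfies $\sum_l|g_l(a)|\leq1$, so $\sum_l\|g_l\|_1\leq N$. The choice of $I$ gives $\sum_l\|g_l\|_2\leq\sqrt N\ln N$. By the volume formula for zonotopes \cite{Schneider14} and Hadamard's inequality,
\[
\vol_d(\cS)=2^d\sum_{l_1<\dots<l_d}|\det(g_{l_1},\dots,g_{l_d})|
\leq\frac{2^d}{d!}\Big(\sum_l\|g_l\|_2\Big)^d
\leq2^d\Big(\frac{e\sqrt N\ln N}{d}\Big)^d,
\]
where determinants are taken in an orthonormal basis of $F$. Since $d\geq N/3$ and $3e<9$, Theorem~\ref{thm:Vaaler} yields
\[
\vol_d(\cS)\leq\omega^{-d}\vol_d(\cC).
\]
Therefore $\zeta(\cC)\geq\omega$ and $\zeta(\cZ)\geq\omega/2$.

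Finally, $L$ maps any translated zonotope in $\cZ$ to a translated zonotope in $2\cC$. By symmetry and convexity, the image stays in $2\cC$ when it is recentered at the origin. Its volume is thus at most $(2/\omega)^d\vol_d(\cC)$, and at least $2^d$ such images are needed to cover $(4/\omega)\cC$.
\end{proof}

\begin{thm}[Two or more redundant actuators]\label{thm:k2}
Let $k\geq2$, $n,p\geq1$ and $\Phi:=\min\{\sqrt n,2^{p/2}\}$. Then
\[
\frac{c_4\,\Phi}{\ln^{3/2}(2\Phi)}\leq\zeta^*(n,k,p)\leq\min\big\{\sqrt n,\ (k+1)\,2^{(p+1)/2}\big\}\leq\sqrt2\,(k+1)\,\Phi.
\]
\end{thm}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper} and Lemma~\ref{lem:gap}(c). For the lower bound we may assume that $\Phi$ is large, since gaps are at least $1$. Apply Proposition~\ref{prop:butterfly} with the largest $\ell$ such that $11(\ell+1)2^\ell\leq\Phi^2$. The resulting system has at most $n$ states and at most $p$ lost actuators. We have $\ell\leq2\log_2\Phi$ and, by maximality, $N>\Phi^2/(22(\ell+2))$. Substituting in $\omega/2$ gives the claim.
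\end{proof}

Two redundant actuators and $O(\log n)$ lost ones can thus force a gap of order $\sqrt n/\ln^{3/2}n$, whereas a single ellipsoid always achieves $\sqrt n$. For fixed $p$, Theorem~\ref{thm:p1} and Proposition~\ref{prop:upper} show that the order is $\min\{\sqrt n,k+1\}$. Problem~\ref{prob:gap} is therefore solved up to constants when $p$ is fixed or $k\leq1$, and up to logarithms when $k\geq2$ is fixed.

\section{Resiliently Reachable Sets}\label{sec:reach}

We turn to Problem~\ref{prob:reach}.

\begin{thm}[Transfer to reachable sets]\label{thm:reach}
Assume that $\interior(\cZ)\neq\emptyset$.
\begin{enumerate}[label=(\alph*)]
\item Let $A$ and $0<T<\infty$ be arbitrary. If a zonotope satisfies $\cS\subseteq\cZ\subseteq\gamma\cS$ and $\gamma'>\gamma$, then $\tilde\Omega_N\subseteq R(T)\subseteq\gamma'\tilde\Omega_N$ for all large $N$. In particular, $\zeta(R(T))\leq\zeta(\cZ)$.
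\item For every $A$, both $\zeta(R(T))$ and $\zeta(X(T))$ tend to $\zeta(\cZ)$ as $T\downarrow0$.
\item If $A=-I$, then $\zeta(X(T))=\zeta(\cZ)$ for all $T\in(0,\infty]$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\cZ$ is convex and symmetric, it contains a ball around the origin.

(a) Let $R_\cS$ be the analogue of $R(T)$ for inputs in $\cS$, so that $R_\cS\subseteq R(T)\subseteq\gamma R_\cS$. Replacing an input by its average on each subinterval moves the final state by $O(1/N)$, uniformly in the input. Hence $h_{\tilde\Omega_N}\geq h_{R_\cS}-O(1/N)$ on the unit sphere. On that sphere, $h_{R_\cS}(y)=\int_0^Th_\cS(e^{A^\top t}y)\,dt$ is bounded away from zero. Thus $R_\cS\subseteq(\gamma'/\gamma)\tilde\Omega_N$ for large $N$.

(b) The same formula for the support function gives $(1-O(T))\,T\cZ\subseteq R(T)\subseteq X(T)$. Conversely, let $x\in X(T)$ and apply a constant undesirable input $w\in\cW$. For some $t\leq T$ and some control $u$,
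\begin{equation}\label{eq:constant}
x=\int_0^te^{A(t-s)}\big(Bu(s)+Cw\big)\,ds.
\end{equation}
Hence $x$ lies within distance $O(T^2)$ of $t(B\cU+Cw)$, uniformly in $w$. The convex set $B\cU+Cw$ contains $\cZ$, and so contains a fixed ball around the origin. It follows that $x\in(1+O(T))\,T(B\cU+Cw)$. Intersecting over $w$ gives $X(T)\subseteq(1+O(T))\,T\cZ$, and Lemma~\ref{lem:gap}(b) concludes.

(c) For $A=-I$, equation \eqref{eq:constant} gives $x\in(1-e^{-T})(B\cU+Cw)$ for every $w$. Thus $X(T)\subseteq(1-e^{-T})\cZ$. For finite $T$ the latter set is $R(T)$, so equality holds. For $T=\infty$ we obtain $(1-\varepsilon)\cZ\subseteq X(\infty)\subseteq\cZ$ for every $\varepsilon\in(0,1)$, and Lemma~\ref{lem:gap}(b) applies again.
\end{proof}

Our examples place no condition on $A$. With $A=-I$ they are Hurwitz and satisfy $\interior(\cZ)\neq\emptyset$. By (c), the lower bounds of Theorems~\ref{thm:p1}, \ref{thm:k1} and \ref{thm:k2} then bind every method that returns a zonotope of resiliently reachable states, whether or not it relies on H\'ajek's duality.

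\section{Examples}\label{sec:examples}

\subsection{The ADMIRE fighter jet model}

In \cite[Section~7.1]{BO}, the jet loses its right outboard elevon, and $\cZ$ is verified there to be nonempty. The nine remaining columns of the printed input matrix have rank six, so $k=3$ and $p=1$. Proposition~\ref{prop:p1upper} gives, from ten linear programs, a zonotope with at most nine generators such that $\cS\subseteq\cZ\subseteq4\cS$.

\subsection{The temperature control system}

The building of \cite[Section~7.2]{BO} has two parallel actuators in each room and one central unit. Merging parallel columns does not change $B\cU$, so we may take $k\leq1$ whichever actuators are lost. By Proposition~\ref{prop:k1upper}, whenever $\cZ\neq\emptyset$ its gap is at most logarithmic in the number $n$ of rooms.

Consider the loss of the door and window of room $1$, with the powers used in \cite{BO}. Up to a common factor,
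\[
B=(200e_1,\ 500e_2,\ \dots,\ 500e_n,\ 350\cdot\one),\qquad C=300e_1.
\]
The commands in $\cP_1$ are parametrized by the power $y\in[100,350]$ that the central unit removes. The unused powers are $200-|y-300|$ in room $1$, $500-y$ in each other room, and $350-y$ in the central unit. Their maxima are $200$, $400$ and $250$. At $y=1900/9$ they equal $1000/9$, $2600/9$ and $1250/9$, each at least $5/9$ of its maximum. The corresponding zonotope therefore satisfies $\cS\subseteq\cZ\subseteq\frac95\cS$, for any number of rooms.

\section{Conclusion and Future Work}

We have shown how redundancy limits the accuracy of zonotopic resilience analysis. With one lost actuator, contracting the generators gives the optimal dimension-free factor $k+1$. With $p$ lost actuators and enough states, the worst-case gap is of order $p$ for $k=1$, and equals $2^{p/2}$ up to powers of $p$ for each fixed $k\geq2$. The examples behind this last bound also resist splitting into polynomially many zonotopes.

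Two questions remain open. We do not know whether the logarithmic factor in Theorem~\ref{thm:k2} can be removed. We also have not found the order of the gap when $k$ and $p$ grow together: the exponents of $k$ and of $2^p$ in Proposition~\ref{prop:upper} are each optimal separately, but our examples do not attain their product.

\appendix
\section{Supporting Lemmata}\label{apx}

\begin{lem}\label{lem:gap}
Let $\cK$ be nonempty, compact, convex and symmetric.
\begin{enumerate}[label=(\alph*)]
\item $\zeta(L\cK)\leq\zeta(\cK)$ for every linear map $L$.
\item If a set $\cK'$ satisfies $\cK\subseteq\cK'\subseteq\lambda\cK$ with $\lambda\geq1$, then $\zeta(\cK)/\lambda\leq\zeta(\cK')\leq\lambda\zeta(\cK)$.
\item Ellipsoids have gap $1$, and $\zeta(\cK)\leq\sqrt n$ if $\cK\subseteq\R^n$.
\item If $\cK_1,\cK_2\subseteq\cK\subseteq a\cK_1\oplus b\cK_2$ with $a\geq0$ and $b\geq1$, then $\zeta(\cK)\leq a\zeta(\cK_1)+b\zeta(\cK_2)$.
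\end{enumerate}
\end{lem}

\begin{proof}
Parts (a) and (b) hold because linear images and dilates of zonotopes are zonotopes.

For (c), the Euclidean norm of $y$ is a multiple of the average of $|\langle y,g\rangle|$ over unit vectors $g$. Approximating this average by finite sums shows that balls have gap $1$, and (a) extends this to ellipsoids. By Theorem~\ref{thm:classical}(b), the ellipsoid $\cE:=\{\sum_j\lambda_jt_jx_j:\sum_j\lambda_jt_j^2\leq1\}$ satisfies $\cE\subseteq\cK\subseteq\sqrt n\,\cE$.

For (d), take zonotopes with $\cS_i\subseteq\cK_i\subseteq\gamma_i\cS_i$ and put $\gamma:=a\gamma_1+b\gamma_2$. The zonotope $\cS:=\gamma^{-1}(a\gamma_1\cS_1\oplus b\gamma_2\cS_2)$ lies in $\cK$ by convexity, and $\cK\subseteq\gamma\cS$.
\end{proof}

The next lemma is the dual form of Charikar's embedding of the earthmover distance \cite{Charikar}.

\begin{lem}\label{lem:lip}
Every Lipschitz ball satisfies $\zeta(\Lip(V,d))=O(\ln(2|V|))$.
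\end{lem}

\begin{proof}
Replace $d$ by its shortest-path distance and merge the points at distance zero. The ball changes only by a linear isomorphism, so we may assume that $d$ is a metric. Take the trees $\mathsf T$ of Theorem~\ref{thm:FRT}, with probabilities $\lambda_{\mathsf T}$.

Each $f\in\Lip(V,d_{\mathsf T})$ extends to the $1$-Lipschitz function $\tau\mapsto\min_{\sigma\in V}(f_\sigma+d_{\mathsf T}(\sigma,\tau))$ on the tree. The $1$-Lipschitz functions on a tree that vanish at $\sigma_0$ are parametrized linearly by their edge increments, which range over a box. Hence $\Lip(V,d_{\mathsf T})$ is a zonotope. Theorem~\ref{thm:FRT} gives
\[
\Lip(V,d)\subseteq\bigoplus_{\mathsf T}\lambda_{\mathsf T}\Lip(V,d_{\mathsf T})\subseteq c_0\ln(2|V|)\Lip(V,d),
\]
and the middle set is a zonotope.
\end{proof}

Obstructions to embedding mixed norms in $\ell_1$ go back to Kwapie\'n and Sch\"utt \cite{KS}; see also \cite{NS}. Theorem~\ref{thm:p1} needs an inequality of this type with an asymptotically exact constant, which we obtain from a variant of the classical Riesz product.

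\begin{lem}\label{lem:ineq}
Let $a$ be a random $r\times N$ matrix whose rows are independent and uniform on $\{\pm e_1,\dots,\pm e_N\}$. Every $x\in\R^{r\times N}$, with rows $x_j$, satisfies
\[
\E|\langle a,x\rangle|\geq\frac1N\Big(1-\frac1N\Big)^{r-1}\sum_{j=1}^r\|x_j\|_2.
\]
\end{lem}

\begin{proof}
Let $X_j:=\langle a_j,x_j\rangle$ and $Y_j:=X_j/\|x_j\|_2$, with $Y_j:=0$ if $x_j=0$. The variables $Y_j$ are independent and symmetric. They satisfy $|Y_j|\leq1$, $\E Y_j^2\leq1/N$ and $\E[X_jY_j]=\|x_j\|_2/N$.

Let $\varphi$ be the imaginary part of $\prod_l\big(\sqrt{1-Y_l^2}+\mathrm{i}Y_l\big)$. Each factor has modulus $1$, so $|\varphi|\leq1$. By independence, symmetry and $\sqrt{1-Y_l^2}\geq1-Y_l^2$,
\[
\E[X_j\varphi]=\E[X_jY_j]\prod_{l\neq j}\E\sqrt{1-Y_l^2}\geq\frac{\|x_j\|_2}N\Big(1-\frac1N\Big)^{r-1}.
\]
Summing over $j$ and using $\E|\sum_jX_j|\geq\sum_j\E[X_j\varphi]$ gives the result.
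\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Althoff}
M.~Althoff. On computing the Minkowski difference of zonotopes. arXiv:1512.02794, 2015.

\bibitem{BO}
J.-B. Bouvier and M.~Ornik. Resilience of linear systems to partial loss of control authority. {\em Automatica}, 152, 2023. arXiv:2209.08034.

\bibitem{Charikar}
M.~Charikar. Similarity estimation techniques from rounding algorithms. In {\em 34th ACM Symposium on Theory of Computing}, pages 380--388, 2002.

\bibitem{FRT}
J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. {\em Journal of Computer and System Sciences}, 69(3):485--497, 2004.

\bibitem{FJ}
T.~Figiel and W.~B. Johnson. Large subspaces of $\ell_\infty^n$ and estimates of the Gordon--Lewis constant. {\em Israel Journal of Mathematics}, 37:92--112, 1980.

\bibitem{GG}
D.~J.~H. Garling and Y.~Gordon. Relations between some constants associated with finite dimensional Banach spaces. {\em Israel Journal of Mathematics}, 9:346--361, 1971.

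\bibitem{Girard}
A.~Girard, C.~Le~Guernic, and O.~Maler. Efficient computation of reachable sets of linear time-invariant systems with inputs. In {\em Hybrid Systems: Computation and Control}, pages 257--271, 2006.

\bibitem{GHR}
D.~S. Greenberg, L.~S. Heath, and A.~L. Rosenberg. Optimal embeddings of butterfly-like graphs in the hypercube. {\em Mathematical Systems Theory}, 23:61--77, 1990.

\bibitem{GMPT}
O.~Gu\'edon, S.~Mendelson, A.~Pajor, and N.~Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. {\em Revista Matem\'atica Iberoamericana}, 24(3):1075--1095, 2008. arXiv:0801.3556.

\bibitem{Hajek}
O.~H\'ajek. Duality for differential games and optimal control. {\em Mathematical Systems Theory}, 8(1):1--7, 1974.

\bibitem{John}
F.~John. Extremum problems with inequalities as subsidiary conditions. In {\em Studies and Essays Presented to R.~Courant}, pages 187--204. Interscience, 1948.

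\bibitem{KN}
S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. {\em Mathematische Annalen}, 334(4):821--852, 2006.

\bibitem{KS}
S.~Kwapie\'n and C.~Sch\"utt. Some combinatorial and probabilistic inequalities and their application to Banach space theory II. {\em Studia Mathematica}, 95(2):141--154, 1989.

\bibitem{NS}
A.~Naor and G.~Schechtman. Pythagorean powers of hypercubes. {\em Annales de l'Institut Fourier}, 66(3):1093--1116, 2016.

\bibitem{RK}
V.~Raghuraman and J.~P. Koeln. Set operations and order reductions for constrained zonotopes. {\em Automatica}, 139, 2022.

\bibitem{Schneider01}
R.~Schneider. On the Busemann area in Minkowski spaces. {\em Beitr\"age zur Algebra und Geometrie}, 42(1):263--273, 2001.

\bibitem{Schneider14}
R.~Schneider. {\em Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem{Vaaler}
J.~D. Vaaler. A geometric inequality with applications to linear forms. {\em Pacific Journal of Mathematics}, 83(2):543--553, 1979.

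\bibitem{YO}
L.~Yang and N.~Ozay. Scalable zonotopic under-approximation of backward reachable sets for uncertain linear systems. {\em IEEE Control Systems Letters}, 6:1555--1560, 2022.

\bibitem{YZJO}
L.~Yang, H.~Zhang, J.-B. Jeannin, and N.~Ozay. Efficient backward reachability using the Minkowski difference of constrained zonotopes. {\em IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems}, 41(11), 2022. arXiv:2207.04272.

\end{thebibliography}

\end{document}
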